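\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\affdim}{affdim}
\DeclareMathOperator{\CCdim}{CCdim}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Second-Order Term in the Convex Calibration Dimension\\
of the Multi-Label $F_1$ Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

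\begin{document}
\maketitle

\begin{abstract}
The convex calibration dimension of a loss is the least number of real outputs
needed by a calibrated convex surrogate. For the instance-wise $F_1$ loss on
$s$ labels, Zhang (2026) placed it between $(2/(3\sqrt3)-o(1))s^2$ and the
affine dimension $s^2-s+1$. We improve both bounds. For all sufficiently
large $s$,
\[
 s^2-C\frac{s^{4/3}}{(\log s)^{2/3}}
 \le \CCdim(L^{F_1})\le
 s^2-c\frac{s^{4/3}}{(\log s)^{10/3}},
\]
with absolute constants $c,C>0$. This identifies the leading term, and the
second-order term up to a power of $\log s$.

The lower bound comes from a distribution in which a few labels enter and leave
the optimal report as its size changes. For the upper bound we construct a
convex surrogate that estimates coarse scores for all reports and exact scores
only for nearly optimal ones. An argument about zeros of polynomials shows that
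this saves $s^{4/3-o(1)}$ coordinates under every distribution.
\end{abstract}

\noindent\textbf{Keywords:} multi-label classification, $F_1$ loss, convex
calibration dimension, surrogate design

\section{Introduction}

A multi-label classifier selects a subset of $s$ labels, and the instance-wise
$F_1$ score compares it with the true subset through the harmonic mean of
precision and recall. About $s^2$ statistics of the conditional distribution
determine an optimal prediction \citep{dembczynski2011}, and they can be
estimated by convex surrogates with $s^2+1$ outputs
\citep{nowak2019,zhang2020}.

\citet{zhang2026f1} showed that the quadratic order is unavoidable:
\begin{equation}\label{eq:old}
 \frac{2}{3\sqrt3}s^2-O(s)\le\CCdim(L^{F_1})\le\affdim(L^{F_1})=s^2-s+1.
\end{equation}
That paper leaves the gap open and notes that progress could come from a harder
distribution or from a smaller surrogate. We consider two questions.
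\begin{enumerate}
\item What is the leading constant of $\CCdim(L^{F_1})$?
\item How far below the affine dimension can a calibrated convex surrogate go?
\end{enumerate}

The leading constant is one, and the largest possible saving is
$s^{4/3+o(1)}$. Both answers depend on how many labels must be set aside so
that all the others can tie, at almost every report size. Informally, $t$ such
labels give free control of the outcome sizes up to $H\approx\sqrt{st}$. Each
of them then supplies about $H$ parameters, while tying all report sizes
imposes about $s$ equations. The balance $t\sqrt{st}\approx s$ suggests
$t\approx s^{1/3}$, and each label set aside accounts for $s$ dimensions. We
prove that this count is correct in both directions, up to logarithms.

\paragraph{Contributions.}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give absolute constants $c,C>0$
such that, for all sufficiently large $s$,
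\begin{equation}\label{eq:main}
 c\,\frac{s^{4/3}}{(\log s)^{10/3}}
 \le s^2-\CCdim(L^{F_1})\le
 C\,\frac{s^{4/3}}{(\log s)^{2/3}}.
\end{equation}
In particular, the affine dimension exceeds the convex calibration dimension by
a superlinear amount. The difference has exponent $4/3$ but is $o(s^{4/3})$, so
a logarithmic correction is necessary. The surrogate construction
(Lemma~\ref{lem:adaptive}) applies to any finite loss.

\section{Setup and background}

Write $[s]=\{1,\dots,s\}$ and $\cY=2^{[s]}$, and let $\Delta$ be the set of
distributions on $\cY$. For an outcome $A\in\cY$ and a report $B\in\cY$, put
\[
 F(A,B)=\frac{2|A\cap B|}{|A|+|B|},\qquad F(\varnothing,\varnothing)=1 .
\]
The loss matrix $L=L^{F_1}$ has entries $1-F(A,B)$. Column $B$ of a matrix $M$
is written $M_B$. The regret of $B$ under $p\in\Delta$ is
$\reg_p(B)=\max_{B'}p^\top F_{B'}-p^\top F_B$, and $\opt(p)$ is the set of
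reports with zero regret. We write $x^+=\max(x,0)$. Logarithms are natural,
norms are Euclidean unless indicated, and implied constants are absolute.

A convex surrogate of dimension $d$ is a family of convex functions
$\psi_A:\mathcal C\to\R_+$, $A\in\cY$, on a convex set
$\mathcal C\subseteq\R^d$. It is \emph{calibrated} if some link
$\pred:\mathcal C\to\cY$ satisfies
\[
 \inf_{u:\,\pred(u)\notin\opt(p)}p^\top\psi(u)>\inf_{u}p^\top\psi(u)
 \qquad(p\in\Delta).
\]
The least such $d$ is $\CCdim(L)$
\citep[Definitions~1 and~10]{ramaswamy2016}.

Theorem~16 of \citet{ramaswamy2016} states that
$\CCdim(L)\ge|\supp p|-\mu-1$ for $p\in\Delta$ and $B_0\in\opt(p)$. Here $\mu$
is the dimension of the space of vectors $v$ such that, for all small
$\varepsilon$, both $p\pm\varepsilon v$ are distributions under which $B_0$ is
optimal. These are the vectors supported on $\supp p$ that are orthogonal to
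the all-ones vector and to every difference of optimal columns. On $\supp p$,
the all-ones vector lies outside the span of these differences, because they
are orthogonal to $p$. Hence, as in \citet[Appendix~B]{zhang2026f1},
\begin{equation}\label{eq:tie}
 \CCdim(L)\ge\affdim\{F_B|_{\supp p}:B\in\opt(p)\},
\end{equation}
where $\affdim$ is the dimension of the affine hull.

For a nonnegative measure $p$ on $\cY$ and $j,m\in[s]$, define
\begin{equation}\label{eq:marginals}
 w_m=p(|A|=m),\qquad x_{jm}=p(|A|=m,\ j\in A),\qquad
 q_j(z)=\sum_{m=1}^s\frac{x_{jm}}{z+m}.
\end{equation}
Then $0\le x_{jm}\le w_m$, $\sum_jx_{jm}=mw_m$, and
\begin{equation}\label{eq:score}
 \tfrac12p^\top F_B=\sum_{j\in B}q_j(|B|)\qquad(B\ne\varnothing).
\end{equation}
Both proofs separate small and large outcomes at an even integer $H<s/2$. The
poles belonging to small outcomes are cleared by
\begin{equation}\label{eq:N}
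 N(z)=\prod_{i=1}^H\frac{z+i}{2s}.
\end{equation}
Note that $0<N(k)\le1$ for $k\in[s]$, and that $(2s)^{-H}\le N(-m)\le1$ for
integers $H<m\le s$.

\section{Related work}

\paragraph{Prediction and surrogates for $F_1$.}
Formula~\eqref{eq:score}, maximized by sorting at each report size, is the
basis of the algorithm of \citet{dembczynski2011}. The surrogates of
\citet{nowak2019} and \citet{zhang2020}, like the general low-rank construction
of \citet{ramaswamy2013}, estimate a fixed list of linear statistics that
determines every conditional risk. Any affine reconstruction of all risks needs
$s^2-s+1$ coordinates \citep{zhang2026f1}. Our surrogate does not reconstruct
all risks.

\paragraph{Calibration dimension.}
The closest work is \citet{zhang2026f1}, and \eqref{eq:old} is the best
published estimate known to us. From that paper we take the division into core
and optional labels, the realization of marginals within each cardinality
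layer, and the use of \eqref{eq:tie}. We add a third kind of label, which allows
the witness to occupy almost all layers. \citet{zhang2026jaccard} applies the
same feasible-subspace theorem to the Jaccard loss, and
\citet{finocchiaro2021} strengthen that theorem by means of flats. Some losses,
such as the ordinal regression loss, were already known to admit surrogates far
below their affine dimension \citep{ramaswamy2016}.

\paragraph{Other tools.}
Letting a second statistic depend on a first is the idea behind conditional
elicitability \citep{emmer2015}. Here the two stages must form a single jointly
convex loss. Lemma~\ref{lem:split} is an instance of the known low-rank
approximation of Cauchy matrices by rational functions
\citep[see][]{beckermann2017}. Lemma~\ref{lem:slope} treats a logarithmic
derivative as a map between half-planes, a viewpoint familiar from Boole's
identity and weak-type bounds for the Hilbert transform \citep{loomis1946}.

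\section{A lower bound with leading constant one}

Let $\cF_H$ be the space of real rational functions
\[
 f(z)=P(z)+\sum_{m=H+1}^{s-1}\frac{c_m(f)}{z+m},\qquad \deg P<H.
\]
The witness is built from the following identity.

\begin{lemma}[Balancing with few positive parts]\label{lem:balance}
Let $s$ be sufficiently large and let
$H=2\lceil s^{2/3}(\log s)^{-1/3}\rceil$. There are
$f,b_1,\dots,b_n\in\cF_H$, with $n=O(s^{1/3}(\log s)^{-2/3})$, such that
\begin{equation}\label{eq:balance}
 f(k)=\sum_{j=1}^nb_j(k)^+\qquad(k\in[s]),
\end{equation}
and such that $c_m(f)>0$ and $|c_m(b_j)|\le c_m(f)/(2s^2)$ for all $j$ and all
$H<m<s$.
\end{lemma}

\noindent Appendix~\ref{app:balance} contains the proof. Taylor polynomials
first satisfy \eqref{eq:balance} up to an error $s^{-\Omega(H)}$. This error is
so small that each further function can correct it at $\Omega(H\log s)$ points
without violating the residue bounds.

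\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ such that, for all sufficiently large $s$,
\[
 \CCdim(L^{F_1})\ge s^2-Cs^{4/3}(\log s)^{-2/3}.
\]
\end{theorem}

\noindent\emph{Proof sketch.}
Use about $H^2/s$ core labels and one \emph{switching} label for each $b_j$.
The remaining labels are optional and have equal marginals. At report size $k$,
switching label $j$ is preferable to an optional label exactly when
$b_j(k)>0$. Identity~\eqref{eq:balance} makes the best score the same at almost
all sizes. The core labels make the marginals feasible on layers $m\le H$, and
the residue bounds do so on the other layers. Exchanging optional labels at the
tied sizes gives the required number of independent directions in
\eqref{eq:tie}. See Appendix~\ref{app:lower} for the details.

\section{A calibrated surrogate below the affine dimension}

The first ingredient shows that a small part of the score matrix costs only
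its rank on nearly optimal reports.

\begin{lemma}[Adaptive surrogate]\label{lem:adaptive}
Suppose that $F=G+E$ with $\rank G\le d_0$, and that $W\in\R_+^{\cY}$ satisfies
$|E(A,B)|\le W_A$ for all $A,B$. Suppose also that
\[
 \dim\operatorname{span}\{E_B:\reg_p(B)\le10\,p^\top W\}\le d_1
\]
for every $p\in\Delta$ with $p^\top W>0$. Then $\CCdim(L)\le d_0+d_1$.
\end{lemma}

\noindent The construction, in Appendix~\ref{app:adaptive}, uses no special
property of $F_1$. We apply it to the following decomposition, verified in
Appendix~\ref{app:split}.

\begin{lemma}[An exponentially small remainder]\label{lem:split}
Let $s\ge2$ and $r=\lfloor s/2\rfloor$. Then $F=G+E$, where
\[
 \rank G\le rs+1,\qquad
 |E(A,B)|\le e^{-s/3}\,\one\{|A|>r\}\,\one\{|B|>r\}.
\]
Among reports of a fixed size, $E_B$ is a linear function of the incidence
vector of $B$.
\end{lemma}

It remains to control the nearly optimal reports. For a nonzero polynomial $Q$
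and an integer $k$, set
\[
 \iota_Q(k)=\min\Bigl\{1,\ \bigl|\log|Q(k+1)|-\log|Q(k)|\bigr|\Bigr\}
\]
if every complex zero of $Q$ is at distance at least $2$ from $k$, and set
$\iota_Q(k)=0$ otherwise. The next lemma, proved in Appendix~\ref{app:slope},
says that a zero forces variation that is visible on the integers.

\begin{lemma}[Variation around a zero]\label{lem:slope}
There is an absolute constant $c_1>0$ with the following property for all
sufficiently large integers $X$. If $Q\ne0$ has degree at most $X^{3/4}$ and a
complex zero within distance $1$ of the integer $y$, then
\[
 \sum_{|k-y|\le X}\frac{\iota_Q(k)}{1+|k-y|}\ge\frac{c_1}{(\log X)^2}.
\]
\end{lemma}

For $p\in\Delta$, let
\[
 \cN(p)=\{B:\reg_p(B)\le10e^{-s/3}p(|A|>s/2)\}.
\]
Call $(j,k)\in[s]^2$ \emph{undecided} if $\cN(p)$ contains two reports of size
$k$ of which exactly one contains $j$. Call all other pairs \emph{decided}.

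\begin{proposition}[Many pairs are decided]\label{prop:decided}
There is an absolute constant $c_0>0$ such that, for all sufficiently large $s$
and every $p\in\Delta$ with $p(|A|>s/2)>0$, at least
$c_0s^{4/3}(\log s)^{-10/3}$ pairs $(j,k)$ with $k>s/2$ are decided.
\end{proposition}

\noindent\emph{Proof sketch.}
If fewer than $st$ pairs are decided, all but $O(t)$ labels have almost the same
function $q_j$ on an interval of large sizes. Near-optimality at most of these
sizes then gives an approximate identity of the form \eqref{eq:balance}, with
$O(t)$ polynomials of degree $D=O(\sqrt{st}\log s)$. Freezing their signs at one
size $y$ yields a function that has a zero near $y$, and whose positive residues
prevent it from being negligible. Lemma~\ref{lem:slope} forces this function to
vary, and only the $O(tD)$ zeros of the polynomials can account for the
variation. Averaging over $y$ gives $tD(\log s)^4=\Omega(s)$.
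Appendix~\ref{app:decided} gives the complete argument.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $c>0$ such that, for all sufficiently large $s$,
\[
 \CCdim(L^{F_1})\le s^2-cs^{4/3}(\log s)^{-10/3}.
\]
\end{theorem}

\begin{proof}
Take $r,G,E$ from Lemma~\ref{lem:split} and put $W_A=e^{-s/3}\one\{|A|>r\}$.
Let $p^\top W>0$. The reports of size $k$ in $\cN(p)$ agree on every label $j$
for which $(j,k)$ is decided. Their columns $E_B$ therefore span at most one
more dimension than the number of undecided pairs at $k$. Sizes $k\le r$
contribute nothing. By Proposition~\ref{prop:decided},
Lemma~\ref{lem:adaptive} applies with $d_0=rs+1$ and
\[
 d_1=(s-r)(s+1)-\bigl\lceil c_0s^{4/3}(\log s)^{-10/3}\bigr\rceil.
\]
Since $rs+1+(s-r)(s+1)\le s^2+s+1$, the theorem holds with $c=c_0/2$.
\end{proof}

\begin{remark}[Empty-set convention]
Both theorems also hold when $F(\varnothing,\varnothing)=0$. The witness avoids
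the empty outcome, the changed entry belongs to $G$, and the proof of
Proposition~\ref{prop:decided} does not use its value.
\end{remark}

\section{Conclusion}

Calibrated convex surrogates for $F_1$ need $(1-o(1))s^2$ outputs, so the
existing quadratic constructions are optimal to first order. They are not
optimal to second order: the largest possible saving is
$s^{4/3}/(\log s)^{\Theta(1)}$.

The two sides of \eqref{eq:main} still differ by a factor of order
$(\log s)^{8/3}$, and we do not determine the exact dimension. The results are
asymptotic, and the proofs require very large $s$. We also make no claim that
the new surrogate or its link can be evaluated efficiently.

\appendix

\section{Proofs for the lower bound}

In both appendices, estimates involving $s$ are asserted for sufficiently large
$s$, and auxiliary notation is local to each subsection.

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

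\paragraph{Step 1: Satisfy the identity approximately.}
Let
\[
 f_0(z)=\sum_{m=H+1}^{s-1}\frac{(m/s)^H}{z+m}.
\]
Because $H$ is even, $0<f_0^{(H)}(z)/H!\le s^{1-H}$ for $z\ge0$. Put
$M=\lceil s^{1/4}\rceil$ and $z_a=as/M$ for $0\le a\le M$. Let $P_a$ be the
Taylor polynomial of $f_0$ of order $H-1$ at $z_a$. Differentiating a Taylor
polynomial with respect to its center gives
\[
 P_a(z)-P_{a-1}(z)
 =\int_{z_{a-1}}^{z_a}f_0^{(H)}(v)\frac{(z-v)^{H-1}}{(H-1)!}\,dv.
\]
This is positive for $z\ge z_a$ and negative for $z\le z_{a-1}$. For
$k\in[z_{a-1},z_a]$, the quantity $P_0(k)+\sum_{i=1}^M(P_i-P_{i-1})(k)^+$
therefore equals $P_{a-1}(k)$ or $P_a(k)$. By Taylor's theorem,
\begin{equation}\label{eq:error}
 \epsilon(k):=f_0(k)-P_0(k)-\sum_{a=1}^M(P_a-P_{a-1})(k)^+
\end{equation}
satisfies $|\epsilon(k)|\le s^{1-H}(s/M)^H\le s^{1-H/4}$ for $k\in[s]$.

\paragraph{Step 2: Partition the report sizes.}
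Set
\[
 g=\lceil\log s\rceil,\quad \ell=2\lfloor H/200\rfloor,\quad D=g\ell,\quad
 \nu=\lceil s/D\rceil,\quad h=\nu\ell.
\]
Then $H/200\le\ell\le H/100$, $D=o(s)$, and $s\le gh\le2s$. Divide $[gh]$ into
$g$ blocks of length $h$ and traverse them in alternating directions: for real
$\tau\in[1,h]$ and $a\in[g]$, put
\[
 k_a(\tau)=\begin{cases}(a-1)h+\tau,&a\text{ odd},\\
 ah+1-\tau,&a\text{ even}.\end{cases}
\]
For $i\in[\nu]$, define
\[
 I_i=\{k_a(\tau):a\in[g],\ \tau\in\mathbb Z,\ (i-1)\ell<\tau\le i\ell\},
 \qquad \omega_i(z)=\prod_{x\in I_i}\frac{z-x}{s}.
\]
The sets $I_i$ have size $D$ and partition $[gh]$. Each consists of $g$ runs of
even length, so $\omega_i\ge0$ on the integers.

For every $k\in[gh]$ and every $i$,
\begin{equation}\label{eq:product}
 \prod_{x\in I_i\setminus\{k\}}\frac{|k-x|}{s}
 \ge s^{-3\ell}e^{-2g\ell}\ge s^{-6\ell}.
\end{equation}
Indeed, the block of $k$ and its neighbors contribute at most $3\ell$ factors,
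each at least $1/s$. A block separated from that of $k$ by $u\ge1$ full blocks
contributes $\ell$ factors, each at least $u/g$. On each side of $k$, apply
$U!/g^U\ge e^{-g}$, which holds for all integers $U\ge0$.

\paragraph{Step 3: Determine the signs of consecutive differences.}
We claim that, for $k\in I_{i_0}$ and $1\le i<\nu$,
\begin{equation}\label{eq:signs}
 \omega_i(k)-\omega_{i+1}(k)\ \begin{cases}
 \ge s^{-7\ell},&i<i_0,\\ \le-s^{-7\ell},&i\ge i_0.\end{cases}
\end{equation}
Write $k=k_b(\tau_0)$ and $\phi(\tau)=\sum_a\log|k_a(\tau)-k|$. For
$\tau\ne\tau_0$,
\[
 \phi'(\tau)=\sum_{a=1}^g\frac{(-1)^{a-1}}{k_a(\tau)-k}.
\]
Split this sum according to the side of $k$ on which $k_a(\tau)$ lies, and order
each part by distance from $k$. Each part alternates in sign with decreasing
magnitudes. When both parts are nonempty, their first terms have the same sign,
since they have consecutive indices and denominators of opposite signs. The
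term $a=b$ is first in its part and equals $1/(\tau-\tau_0)$. Consecutive nodes
are at least $1$ apart, and all distances are at most $2s$. Thus $\phi'(\tau)$
has the sign of $\tau-\tau_0$ and magnitude at least $1/(4s^2)$.

Comparing the factors at $\tau$ and $\tau\pm\ell$ now gives
$\omega_{i+1}(k)\ge(1+1/(4s^2))\omega_i(k)$ for $i>i_0$, and
$\omega_{i-1}(k)\ge(1+1/(4s^2))\omega_i(k)$ for $i<i_0$. Also
$\omega_{i_0}(k)=0$, while $\omega_i(k)\ge s^{-6\ell}$ for $i\ne i_0$ by
\eqref{eq:product}. This proves \eqref{eq:signs}.

\paragraph{Step 4: Correct the error exactly.}
Choose integers $m_1<\dots<m_D$ in $[s/2,s-1]$ with gaps at least $s/(3D)$, and
let $Q(z)=\prod_{a=1}^D((z+m_a)/s)$. Then $0<Q(k)\le2^D\le s^\ell$ on $[s]$,
and
\begin{equation}\label{eq:Qprime}
 |Q'(-m_a)|\ge\frac{(a-1)!\,(D-a)!}{s\,(3D)^{D-1}}
 \ge s^{-1}(3e^2)^{-D}\ge s^{-4\ell}.
\end{equation}
Let $Y_i$ be the polynomial of degree less than $D$ that equals $\epsilon Q$ on
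$I_i\cap[s]$ and zero on $I_i\setminus[s]$. For $|z|\le s$ and $x\in[gh]$ we
have $|z-x|/s\le3$, and $3^D\le s^{2\ell}$. Lagrange interpolation,
\eqref{eq:product}, and $H/4\ge25\ell$ give
\begin{equation}\label{eq:sizes}
 |\omega_i(z)|\le s^{2\ell},\qquad
 |Y_i(z)|\le Ds^{1-H/4}s^{\ell}s^{2\ell}s^{6\ell}\le s^{-15\ell}
 \qquad(|z|\le s).
\end{equation}
Define
\[
 u_i=\frac{s^{-7\ell}\omega_i-Y_i}{Q}\in\cF_H.
\]
Let $k\in[s]\cap I_{i_0}$. By \eqref{eq:signs} and \eqref{eq:sizes}, the
difference $u_i(k)-u_{i+1}(k)$ is positive for $i<i_0$ and negative for
$i\ge i_0$. Since $u_{i_0}(k)=-\epsilon(k)$, telescoping yields
\[
 \sum_{i=1}^{\nu-1}(u_i-u_{i+1})(k)^+=u_1(k)+\epsilon(k).
\]
Together with \eqref{eq:error}, this is \eqref{eq:balance} for $f=f_0-P_0+u_1$,
with the functions $P_a-P_{a-1}$ and $u_i-u_{i+1}$ as the $b_j$. Their number is
\[
 M+\nu-1=O\Bigl(s^{1/4}+\frac{s}{H\log s}\Bigr)
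 =O\bigl(s^{1/3}(\log s)^{-2/3}\bigr).
\]

\paragraph{Step 5: Check the residues.}
If $m\notin\{m_1,\dots,m_D\}$, then $c_m(f)=(m/s)^H>0$ and every $c_m(b_j)$ is
zero. Otherwise, \eqref{eq:Qprime} and \eqref{eq:sizes} give
$|c_m(u_i)|\le2s^{-\ell}$. Hence $c_m(f)\ge2^{-H}-2s^{-\ell}$ and
$|c_m(b_j)|\le4s^{-\ell}$. The required inequalities follow because
$\ell\ge H/200$ implies $s^22^Hs^{-\ell}\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: Define the marginals.}
Take $H,n,f,b_j$ from Lemma~\ref{lem:balance} and $N$ from \eqref{eq:N}. Partial
fractions give
\[
 \frac{f(z)}{N(z)}=\sum_{m=1}^{s-1}\frac{r_m}{z+m},\qquad
 \frac{b_j(z)}{N(z)}=\sum_{m=1}^{s-1}\frac{y_{jm}}{z+m}.
\]
For $m>H$ we have $N(-m)>0$, so $r_m>0$ and $|y_{jm}|\le r_m/(2s^2)$.

Partition the labels into the switching set $S=[n]$, a core $T$ of size
$t=\lfloor H^2/s\rfloor+1$, and the optional set $O$. Put $\beta_m=r_m/m$ for
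$H<m<s$, and $\beta_m=\beta$ for $m\le H$, with $\beta$ large. Let
$\gamma_m=m\beta_m-r_m$. This is zero for $m>H$ and positive for $m\le H$. For
$1\le m<s$, set
\[
 x_{jm}=\begin{cases}\beta_m+\gamma_m/t,&j\in T,\\
 \beta_m+y_{jm},&j\in S,\\ \beta_m,&j\in O,\end{cases}
 \qquad w_m=\frac1m\sum_jx_{jm}.
\]

\paragraph{Step 2: Realize them.}
We check that $0<x_{jm}<w_m$. Suppose first that $m\le H$. As $\beta\to\infty$,
the ratio $x_{jm}/\beta$ tends to $1+m/t$ or $1$, while $w_m/\beta\to1+s/m$.
Since $m^2<st$, a large $\beta$ suffices. If $H<m<s$, then
$|x_{jm}/\beta_m-1|\le1/(2s)$, and so
\[
 \frac{w_m}{\beta_m}\ge\frac{s-1/2}{s-1}>1+\frac1{2s}.
\]
Thus $(x_{jm}/w_m)_j$ is in the relative interior of the polytope
$\{x\in[0,1]^s:\sum_jx_j=m\}$, whose vertices are the incidence vectors of the
$m$-subsets. It is therefore a convex combination of all these vertices with
positive weights. We obtain a measure $p$ with the prescribed $w_m,x_{jm}$ and
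with support $\{A:1\le|A|<s\}$. Normalizing $p$ does not change its optimal
reports.

\paragraph{Step 3: Find optimal reports.}
For $|B|=k\ge1$, formula~\eqref{eq:score} gives
\[
 \tfrac12p^\top F_B=\sum_m\beta_m
 -\frac{f(k)-\sum_{j\in B\cap S}b_j(k)}{N(k)}
 -\frac{|T\setminus B|}{t}\sum_m\frac{\gamma_m}{m+k}.
\]
Both subtracted terms are nonnegative, the first by \eqref{eq:balance}. Both
vanish if $T\subseteq B$ and $B\cap S=\{j:b_j(k)>0\}$. The empty report has
score zero, so every report of this form is optimal. If $t+n<k<s-n$, such
reports exist, and their optional part is an arbitrary subset of $O$ of a fixed
size between $1$ and $|O|-1$.

\paragraph{Step 4: Count directions.}
Exchanging optional labels shows that the span of the differences of optimal
columns contains every function
\[
 A\longmapsto\sum_{t+n<k<s-n}\ \sum_{j\in A}\frac{a_{jk}}{|A|+k},
\]
where each vector $a_{\cdot k}$ is supported on $O$ and has sum zero. Suppose
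such a function vanishes on $\supp p$. For $1\le m<s$ the incidence vectors of
the $m$-subsets span $\R^s$, so $\sum_ka_{jk}/(m+k)=0$ for all $j$ and all such
$m$. The Cauchy matrix $(1/(m+k))$ has full column rank, so $a=0$. By
\eqref{eq:tie},
\[
 \CCdim(L)\ge(s-n-t-1)(s-2n-t-1)=s^2-O(s(n+t)).
\]
Both $n$ and $t$ are $O(s^{1/3}(\log s)^{-2/3})$. \qed

\section{Proofs for the upper bound}

\subsection{Proof of Lemma~\ref{lem:adaptive}}\label{app:adaptive}

\paragraph{Step 1: Encode clipped comparisons in $d_0$ coordinates.}
Factor $G(A,B)=\ip{z_A}{g_B}$ with $z_A,g_B\in\R^{d_0}$. Let
\[
 \mathcal K=[-7,7]^{\cY\times\cY},\qquad
 \Lambda c=\sum_{B',B}c_{B'B}(g_{B'}-g_B),\qquad Z=\Lambda\mathcal K.
\]
For $u\in Z$, let $c(u)$ be the point of least norm in
$\{c\in\mathcal K:\Lambda c=u\}$, and put $\Omega(u)=\|c(u)\|^2/2$. Fix
$\kappa>0$ with $\kappa\|\Lambda\|_{\mathrm{op}}^2\le1$. The function
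$\|c\|^2-\kappa\|\Lambda c\|^2$ is convex, so minimizing over the fibers of
$\Lambda$ shows that $\Omega(u)-\kappa\|u\|^2/2$ is convex.

A finite convex function on a polytope is upper semicontinuous
\citep[Theorem~10.2]{rockafellar1970}. Hence, if $u_i\to u$, each limit point of
$c(u_i)$ is feasible for $u$ and has norm at most $\|c(u)\|$. It must equal
$c(u)$. Thus $c$ and $\Omega$ are continuous.

If $u$ minimizes $\Omega-\ip{\cdot}{\xi}$ on $Z$, then $c(u)$ minimizes
$\|c\|^2/2-\ip{\Lambda c}{\xi}$ on $\mathcal K$. Therefore
\begin{equation}\label{eq:clip}
 c_{B'B}(u)=\operatorname{clip}_{[-7,7]}\ip{g_{B'}-g_B}{\xi}.
\end{equation}
Every $u\in Z$ satisfies \eqref{eq:clip} for some $\xi$, namely a Lagrange
multiplier for $\Lambda c=u$. Such a multiplier exists because all constraints
are linear. Consequently the continuous functions
$\Gamma_B(u)=\max_{B'}c_{B'B}(u)$ satisfy $\min_B\Gamma_B(u)=0$ on $Z$.

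\paragraph{Step 2: Define the surrogate.}
Choose smooth functions $\alpha_B:\R^{d_0}\to[0,1]$ equal to $1$ on
$\{u\in Z:\Gamma_B(u)\le6\}$ and to $0$ on $\{u\in Z:\Gamma_B(u)=7\}$. This is
possible because the two sets are compact and disjoint. Choose a linear map
$\Pi:\R^{\cY}\to\R^{d_1}$ that is injective on each subspace of dimension at
most $d_1$ spanned by columns of $E$. There are finitely many such subspaces, so
a generic map works. For $\eta\in\R^{\cY}$, put
\[
 V(u,\eta)=\sum_B\alpha_B(u)\eta_B\Pi E_B,\qquad
 \tau(u,v,\eta)=\varepsilon\sum_B\eta_B\ip{v}{\Pi E_B}\nabla\alpha_B(u),
\]
where $\varepsilon>0$ is fixed below. Let $\mathcal B\subseteq\R^{d_1}$ be a
closed ball containing $V(u,\eta)$ for all $u\in Z$ and $\eta\in[-1,1]^{\cY}$.
On $Z\times\mathcal B$, define
\[
 \psi_A(u,v)=W_A\Bigl(\Omega(u)+\frac\varepsilon2\|v\|^2\Bigr)-\ip{u}{z_A}
 -\varepsilon\ip{v}{V(u,E(A,\cdot))}+C_0,
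\]
with a constant $C_0$ that makes all these functions nonnegative.

If $W_A=0$, then $\psi_A$ is affine. Otherwise put
$\eta=E(A,\cdot)/W_A\in[-1,1]^{\cY}$. Then $\psi_A/W_A$ is a convex function
plus
\[
 \frac\kappa2\|u\|^2+\frac\varepsilon2\|v\|^2-\varepsilon\ip{v}{V(u,\eta)}.
\]
By compactness there is $C_1$, independent of $\varepsilon$, such that the
second derivative of this expression in direction $(a,b)$ is at least
\[
 \kappa\|a\|^2+\varepsilon\|b\|^2-\varepsilon C_1(\|a\|^2+2\|a\|\|b\|)
 \ge(\kappa-\varepsilon C_1-\varepsilon C_1^2)\|a\|^2.
\]
Fix $\varepsilon$ so small that this is nonnegative and that
\begin{equation}\label{eq:tilt}
 |\ip{g_{B'}-g_B}{\tau(u,v,\eta)}|\le1
\end{equation}
for all $B,B'$, all $(u,v)\in Z\times\mathcal B$, and all
$\eta\in[-1,1]^{\cY}$. Each $\psi_A$ is then convex and continuous.

\paragraph{Step 3: Define the link.}
Let $\mathcal E$ be the intersection of the row space of $E$ with
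$[-1,1]^{\cY}$. Given $(u,v)$, choose $\hat\eta\in\mathcal E$ minimizing
$\|v-V(u,\hat\eta)\|$, and set
\[
 \hat d(B',B)=c_{B'B}(u)-\ip{g_{B'}-g_B}{\tau(u,v,\hat\eta)}
 +\hat\eta_{B'}-\hat\eta_B.
\]
This array is antisymmetric and, by \eqref{eq:tilt}, differs from $c(u)$ by at
most $3$ in each entry. The link returns a report $B$ minimizing
$\max_{B'}\hat d(B',B)$.

The tuples $(u,v,\hat\eta,B)$ permitted by these two minimizations form a
compact set. If calibration failed at $p$, passing to a convergent subsequence
would give a permitted tuple with $B\notin\opt(p)$ and with $(u,v)$ minimizing
$p^\top\psi$. We show that no such tuple exists. Fix a minimizer $(u,v)$ and any
permitted $\hat\eta$, and write $w=p^\top W$ and $\bar z=\sum_Ap_Az_A$.

\paragraph{Step 4: Treat the case $w=0$.}
Here $p^\top F_B=\ip{\bar z}{g_B}$, and $c(u)$ maximizes
$\ip{\Lambda c}{\bar z}$ on $\mathcal K$. Every nonoptimal $B$ therefore has
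$\Gamma_B(u)=7$, so $\max_{B'}\hat d(B',B)\ge4$. For a report with
$\Gamma_B(u)=0$, this maximum is at most $3$. Hence the link returns an optimal
report.

\paragraph{Step 5: Treat the case $w>0$.}
Let $\eta=E^\top p/w\in\mathcal E$. Minimizing in $v$ gives $v=V(u,\eta)$. With
$\tau=\tau(u,v,\eta)$, the first-order condition in $u$ says that $u$ minimizes
$\Omega-\ip{\cdot}{\bar z/w+\tau}$ on $Z$. Put $a_B=\ip{g_B}{\bar z/w+\tau}$ and
$a_{\max}=\max_Ba_B$. By \eqref{eq:clip}, $c_{B'B}(u)$ is the clipped value of
$a_{B'}-a_B$, and $\Gamma_B(u)=\min\{7,a_{\max}-a_B\}$. The true normalized
score difference is
\[
 d(B',B):=\frac{p^\top(F_{B'}-F_B)}{w}
 =a_{B'}-a_B-\ip{g_{B'}-g_B}{\tau}+\eta_{B'}-\eta_B,
\]
which is within $3$ of $a_{B'}-a_B$.

Call $B$ \emph{active} if $\alpha_B(u)>0$. An active report has
$a_{\max}-a_B<7$, and so has regret at most $10w$. By hypothesis, $\Pi$ is
injective on the span of the active columns $E_B$. Since $\eta$ fits $v$
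exactly, so does $\hat\eta$, and therefore
\[
 \sum_B\alpha_B(u)(\hat\eta_B-\eta_B)E_B=0.
\]
Write $\hat\eta-\eta=E^\top q$ and take the inner product with $q$. This gives
$\sum_B\alpha_B(u)(\hat\eta_B-\eta_B)^2=0$, so $\hat\eta_B=\eta_B$ for active
$B$. For inactive $B$, the smooth function $\alpha_B$ has a global minimum at
$u$, so its gradient vanishes there. Hence $\tau(u,v,\hat\eta)=\tau$.

Let $B^*\in\opt(p)$. Then $a_{\max}-a_{B^*}\le3$, so $B^*$ is active. If $B$ is
active, then $|a_{B^*}-a_B|<7$, no clipping occurs, and
$\hat d(B^*,B)=d(B^*,B)$. If $B$ is inactive, then $a_{\max}-a_B>6$, so
$c_{B^*B}(u)>3$ and $\hat d(B^*,B)>0$. Thus $\max_B\hat d(B,B^*)=0$, whereas
$\hat d(B^*,B)>0$ for every nonoptimal $B$. The link again returns an optimal
report. \qed

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

Let $\pi_i(x)=\prod_{a=1}^i(x-a)/(x+a)$, with $\pi_0=1$. Since
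$(m+i)(k+i)-(m-i)(k-i)=2i(m+k)$, telescoping gives
\[
 \frac{1-\pi_r(m)\pi_r(k)}{m+k}
 =\sum_{i=1}^r2i\,\frac{\pi_{i-1}(m)}{m+i}\,\frac{\pi_{i-1}(k)}{k+i}
 \qquad(m,k\in[s]).
\]
Set $E(A,B)=\pi_r(|A|)\pi_r(|B|)F(A,B)$ for nonempty $A,B$, and $E(A,B)=0$
otherwise. On nonempty sets, $G=F-E$ is the entrywise product of the matrix
$(2|A\cap B|)$, of rank at most $s$, with a matrix of rank at most $r$. The
empty set adds at most one to the rank.

The function $\pi_r$ vanishes on $[r]$. For $r<m\le s$ and $a\le r$, we have
$0<(m-a)/(m+a)\le e^{-2a/s}$. Hence
$|E(A,B)|\le e^{-2r(r+1)/s}\le e^{-s/3}$. Linearity at a fixed report size
follows from the formula for $E$. \qed

\subsection{Proof of Lemma~\ref{lem:slope}}\label{app:slope}

\paragraph{Step 1: Derive an integral inequality.}
Translate so that $y=0$. List the zeros of $Q$ with multiplicity as
$\zeta_l=\alpha_l+i\beta_l$, put $h_l=1+|\beta_l|$, and define
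\[
 \Phi(z)=\sum_l\frac{i}{z-\alpha_l+ih_l},\qquad
 \Psi(z)=\frac{\Phi(z)}{a+\Phi(z)},
\]
where $0<a<1/10$ is chosen later. On the closed upper half-plane $\re\Phi>0$.
Thus $\Psi$ has no poles there, and $\Psi(z)=O_{Q,a}(1/|z|)$ at infinity. The
zero in the unit disc gives $\re\Phi(i)\ge3/10$, so
$\re\Psi(i)\ge1-10a/3\ge1/2$. Applying the residue theorem to
$z\Psi(z)/(1+z^2)$ and taking imaginary parts yields
\begin{equation}\label{eq:contour}
 \int_\R\frac{x\,\im\Psi(x)}{1+x^2}\,dx=\pi\re\Psi(i)\ge\frac\pi2.
\end{equation}

\paragraph{Step 2: Bound the integrand.}
We claim that, for integers $k$ and $x\in[k,k+1]$,
\begin{equation}\label{eq:pointwise}
 |\im\Psi(x)|=O\Bigl(\frac{\iota_Q(k-1)+\iota_Q(k)}{a}+\sqrt a\Bigr).
\end{equation}
Put $d_l=((x-\alpha_l)^2+h_l^2)^{1/2}$. Then $\Phi(x)=\rho+i\vartheta$, where
\[
 \rho=\sum_l\frac{h_l}{d_l^2},\qquad
 \vartheta=\sum_l\frac{x-\alpha_l}{d_l^2},\qquad
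 |\im\Psi(x)|=\frac{a|\vartheta|}{(a+\rho)^2+\vartheta^2}
 \le\frac{a}{a+\rho}.
\]
If $\rho\ge1/100$, the last expression is $O(a)$, which suffices.

Suppose $\rho<1/100$. Then $d_l\ge\rho^{-1/2}>10$ for all $l$, and
$\sum_lh_ld_l^{-3}\le\rho^{3/2}$. Every point of $[k-1,k+1]$ is at distance at
least $d_l-3\ge0.7d_l$ from $\zeta_l$. On this interval $U=\log|Q|$ therefore
satisfies $U'''=O(\rho^{3/2})$. Moreover,
$U'(x)=\sum_l(x-\alpha_l)/|x-\zeta_l|^2$ and $0\le h_l^2-\beta_l^2\le2h_l$, so
\[
 |\vartheta-U'(x)|\le\sum_l\frac{2h_l}{d_l^2|x-\zeta_l|}=O(\rho^{3/2}).
\]
By Taylor's theorem, the increments $U(k)-U(k-1)$ and $U(k+1)-U(k)$ equal
$U'(k)\mp U''(k)/2+O(\rho^{3/2})$, and
$U'(x)=U'(k)+(x-k)U''(k)+O(\rho^{3/2})$. Hence
\[
 |\vartheta|=O\bigl(|U(k)-U(k-1)|+|U(k+1)-U(k)|+\rho^{3/2}\bigr).
\]
No zero is within distance $2$ of $k-1$ or $k$. If either increment exceeds $1$
in magnitude, the corresponding $\iota_Q$ equals $1$, and \eqref{eq:pointwise}
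follows from $|\im\Psi|\le1$. Otherwise the two magnitudes are $\iota_Q(k-1)$
and $\iota_Q(k)$. Then \eqref{eq:pointwise} follows from $a/(a+\rho)^2\le1/a$
and $a\rho^{3/2}/(a+\rho)^2\le\sqrt a$.

\paragraph{Step 3: Integrate.}
We have $|\im\Psi|\le|\Phi|/a$ on $\R$, and
$\|\Phi\|_{L^{5/4}(\R)}=O(\deg Q)$ by the triangle inequality. By H\"older's
inequality, the range $|x|>X-1$ contributes $O(X^{3/4}X^{-4/5}/a)$ to
\eqref{eq:contour}. Using \eqref{eq:pointwise} on the remaining range, we get
\[
 1\le C_2\Bigl(\frac1a\sum_{|k|\le X}\frac{\iota_Q(k)}{1+|k|}
 +\sqrt a\log X+\frac{X^{-1/20}}a\Bigr)
\]
for an absolute constant $C_2$. Take $a=(4C_2\log X)^{-2}$. For large $X$, the
last two terms contribute at most $1/2$ to the right side, and the lemma
follows. \qed

\subsection{Proof of Proposition~\ref{prop:decided}}\label{app:decided}

Let $0<c_0\le1$ be chosen at the end. Implied constants do not depend on $c_0$,
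although the threshold for $s$ may. Put
\[
 t=\frac{c_0s^{1/3}}{(\log s)^{10/3}},\quad H=2\lceil15\sqrt{st}\,\rceil,\quad
 D=\lceil5H\log s\rceil,\quad J=\mathbb Z\cap[0.98s,s].
\]
Then $t\ge1$, $H+1\le s^{2/3}$, $\sqrt s\le D=o(s)$, and $|J|\ge s/50$. Suppose,
for a contradiction, that fewer than $st$ pairs in $[s]\times J$ are decided.

Let $S$ be the set of labels that are decided at $|J|/4$ or more sizes in $J$.
Then $|S|\le200t$. Some label $o$ is decided at fewer than $t$ sizes in $J$; in
particular $o\notin S$. Let $K$ be the set of $k\in J$ for which $(o,k)$ is
undecided, so that $|J\setminus K|<t$.

Keep the set $\cN=\cN(p)$ fixed and rescale $p$ so that $\sum_{m>H}w_m=1$. We
use the notation \eqref{eq:marginals} and \eqref{eq:N}, and put
$\lambda=\frac12\max_Bp^\top F_B$. Because $H<s/2$, every $B\in\cN$ satisfies
$\frac12p^\top F_B\ge\lambda-\delta_0$ with $\delta_0=5e^{-s/3}$. Note that
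$\delta_0\le99^{-D}$.

\paragraph{Step 1: Introduce thresholds.}
Let $\theta_k$ be the $k$th largest of the numbers $q_j(k)$. By
\eqref{eq:score}, the best half-score at size $k$ is
$k\theta_k+\sum_j(q_j(k)-\theta_k)^+$. A report $B$ of size $k$ falls short of
this value by
\[
 \sum_{j\notin B}(q_j(k)-\theta_k)^++\sum_{j\in B}(\theta_k-q_j(k))^+.
\]
It follows that
\begin{align}
 |q_j(k)-\theta_k|&\le\delta_0&&\text{if $(j,k)$ is undecided},
 \label{eq:threshold}\\
 \Bigl|\lambda-k\theta_k-\sum_j(q_j(k)-\theta_k)^+\Bigr|&\le\delta_0
 &&\text{if }k\in K.\label{eq:nearopt}
\end{align}

\paragraph{Step 2: Show that the labels outside $S$ nearly agree.}
Suppose $b(z)=\sum_{m=1}^sy_m/(z+m)$ has real coefficients with
$\sum_{m>H}|y_m|\le1$. Then $Nb$ is a polynomial of degree less than $H$ plus
$\sum_{m>H}N(-m)y_m/(z+m)$. Expand each fraction about $0.99s$. On $J$ the
geometric series have ratio at most $1/99$ in magnitude. Truncation gives a real
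polynomial $P$ with
\begin{equation}\label{eq:approx}
 \deg P<D,\qquad |Nb-P|\le99^{-D}\ \text{ on }J.
\end{equation}

Apply this to $b=q_j-q_o$ with $j\notin S$, which is allowed because
$|x_{jm}-x_{om}|\le w_m$. By \eqref{eq:threshold}, $|P|\le3\cdot99^{-D}$ on at
least half of $J$. Among these points choose $D$ whose consecutive gaps are at
least $|J|/(3D)$. At any point of $J$, the absolute values of the associated
Lagrange basis polynomials sum to at most
\[
 \sum_{i=0}^{D-1}\frac{(3D)^{D-1}}{i!\,(D-1-i)!}
 =\frac{(6D)^{D-1}}{(D-1)!}\le(6e)^D\le17^D.
\]
Since $17/99<1/5$, we conclude that
\begin{equation}\label{eq:agree}
 |N(q_j-q_o)|\le5^{-D}\ \text{ on }J\qquad(j\notin S).
\end{equation}

\paragraph{Step 3: Freeze the signs of the remaining labels.}
Let $\bar q$ and $\bar x_m$ be the averages of $q_j$ and $x_{jm}$ over
$j\notin S$. For $j\in S$, let $P_j$ satisfy \eqref{eq:approx} for
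$b=q_j-\bar q$. By \eqref{eq:threshold} for the label $o$ and by
\eqref{eq:agree}, $N(k)|\theta_k-\bar q(k)|=O(5^{-D})$ for $k\in K$. Thus
\eqref{eq:nearopt} and \eqref{eq:agree} give
\[
 N(k)(\lambda-k\bar q(k))=\sum_{j\in S}P_j(k)^++O(s5^{-D})\qquad(k\in K).
\]
For $y\in K$, define
\[
 \sigma(y)=\{j\in S:P_j(y)>0\},\qquad
 R_y(z)=N(z)\Bigl(\lambda-z\bar q(z)
 -\sum_{j\in\sigma(y)}(q_j-\bar q)(z)\Bigr).
\]
Write $\delta=e^{-D}\le s^{-5H}$ and let $\triangle$ denote symmetric
difference. Then
\begin{equation}\label{eq:R}
 \Bigl|R_y(k)-\sum_{j\in\sigma(y)\triangle\sigma(k)}|P_j(k)|\Bigr|\le\delta
 \qquad(y,k\in K).
\end{equation}

\paragraph{Step 4: Factor $R_y$ and bound it from below.}
The function $R_y$ is a polynomial of degree at most $H$ plus
$\sum_{m>H}r_m/(z+m)$, where
\[
 r_m=N(-m)\Bigl(m\bar x_m-\sum_{j\in\sigma(y)}(x_{jm}-\bar x_m)\Bigr).
\]
For $m>H$, the relations $\sum_jx_{jm}=mw_m$ and $x_{jm}\le w_m$ give
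$\bar x_m\ge(m-|S|)w_m/s\ge mw_m/(2s)$. Since $H^2\ge900st$,
\begin{equation}\label{eq:residue}
 r_m\ge(2s)^{-H}\Bigl(\frac{m^2}{2s}-|S|\Bigr)w_m\ge(2s)^{-H}w_m.
\end{equation}
Also $r_m=0$ when $w_m=0$. Let $m_1<\dots<m_\nu$ be the indices $m>H$ with
$w_m>0$. There is at least one. As the residues are positive, $R_y$ has a zero
$-\xi_i$ with $m_i<\xi_i<m_{i+1}$ for each $i<\nu$. Hence
\[
 R_y=Q_y\Theta_y,\qquad
 \Theta_y(z)=\frac{\prod_{i<\nu}(z+\xi_i)}{\prod_{i\le\nu}(z+m_i)},
\]
where $Q_y$ is a nonzero polynomial of degree at most $H+1$. Interlacing gives
\begin{equation}\label{eq:Theta}
 \frac1{z+s}\le\Theta_y(z)\le\frac1z,\qquad
 |(\log\Theta_y)'(z)|\le\frac1z\qquad(z>0).
\end{equation}

Take the forward difference of order $H+1$ of $R_y$ at $k_0=\min J$. The
polynomial part disappears, and by \eqref{eq:residue} the result has magnitude
\[
 (H+1)!\sum_{m>H}\frac{r_m}{\prod_{i=0}^{H+1}(k_0+i+m)}
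 \ge(H+1)!\,(2s)^{-2H-2}.
\]
This magnitude is at most $2^{H+1}\max_J|R_y|$. So
$|R_y(k_*)|\ge(2s)^{-2H-2}$ for some $k_*\in J$.

Now let $k\in J$ be at distance at least $1$ from every zero $\zeta$ of $Q_y$.
Then $|k_*-\zeta|\le2s|k-\zeta|$ for each such zero, and \eqref{eq:Theta} gives
$\Theta_y(k)\ge\Theta_y(k_*)/3$. Therefore
\begin{equation}\label{eq:large}
 |R_y(k)|\ge\tfrac13(2s)^{-3H-3}\ge s\delta.
\end{equation}
Since $|R_y(y)|\le\delta$ by \eqref{eq:R}, the polynomial $Q_y$ has a zero
within distance $1$ of $y$.

\paragraph{Step 5: Bound the variation of every $Q_y$ by one function.}
For $k\in J$, let
\[
 \mu(k)=\one\bigl\{\{k,k+1\}\not\subseteq K\bigr\}
 +\sum_\zeta\frac1{1+|k-\zeta|},
\]
where $\zeta$ ranges, with multiplicity, over the complex zeros of all nonzero
$P_j$, $j\in S$. There are at most $200tD$ of them, so
\begin{equation}\label{eq:total}
 \sum_{k\in J}\mu(k)=O(tD\log s).
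\end{equation}
We claim that
\begin{equation}\label{eq:dominate}
 \iota_{Q_y}(k)\le4\mu(k)+O(1/s)\qquad(y\in K,\ k\in J).
\end{equation}
This is immediate if $\mu(k)>1/4$, or if $Q_y$ has a zero at distance less than
$2$ from $k$. In the remaining case, $k,k+1\in K$ and every $\zeta$ in the sum
is at distance at least $3$ from $k$. Hence $\sigma(k)=\sigma(k+1)$, and each
nonzero $P_j$ satisfies
\[
 \bigl|\log|P_j(k+1)|-\log|P_j(k)|\bigr|
 \le\sum_\zeta\frac1{|k-\zeta|-1}\le2\mu(k).
\]
The sums in \eqref{eq:R} at $k$ and $k+1$ are thus within a factor
$e^{2\mu(k)}$ of each other. By \eqref{eq:large}, which applies at both points,
each sum is $1+O(1/s)$ times the corresponding value of $R_y$. By
\eqref{eq:Theta}, dividing by $\Theta_y$ changes the logarithmic increment by
$O(1/s)$. This proves \eqref{eq:dominate}.

\paragraph{Step 6: Average over $y$.}
Let $X=\lfloor s/300\rfloor$. At least $s/100$ points $y\in K$ satisfy
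$\{y-X,\dots,y+X\}\subseteq J$. Lemma~\ref{lem:slope} applies to $Q_y$ at each
of them, by Step~4 and because $H+1\le X^{3/4}$. Sum its conclusion over these
points and use \eqref{eq:dominate} and \eqref{eq:total}. Since
$\sum_{y\in J}(1+|k-y|)^{-1}=O(\log s)$ for each $k$,
\[
 \frac{c_1s}{100(\log s)^2}
 =O\bigl(tD(\log s)^2\bigr)
 =O\bigl(t^{3/2}s^{1/2}(\log s)^3\bigr)
 =O\Bigl(\frac{c_0^{3/2}s}{(\log s)^2}\Bigr).
\]
For a sufficiently small absolute constant $c_0$, this is a contradiction. So at
least $st$ pairs in $[s]\times J$ are decided. \qed

\end{document}
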